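# Nonlinear Multiview Analysis with Many Channels: Spurious Components and a Birthday Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear multiview component analysis applies an invertible function to each channel of two views and matches linear projections of the results. With unlimited data, this criterion identifies the shared subspace of a post-nonlinear mixture. We ask how much invertibility constrains it when there are $N$ samples and the channel counts $M_1,M_2$ are large. For independent channels, we show that the criterion can match about $(M_1+M_2)\ln N/N$ components perfectly, with sharp leading constant. For well-conditioned, incoherent Gaussian mixtures with true shared components, the probability that a small cost guarantees recovery tends to $\exp(-4\lim M_1M_2/N)$. The criterion therefore needs a sample size exceeding the product of the view dimensions, whereas linear CCA needs only their sum. The sole obstruction is a sample that is the most extreme one in a channel of each view. Clipping the channels removes it and restores a nearly linear sample size. No smoothness or capacity bound is imposed on the learned functions.

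**Index Terms:** Multiview analysis, post-nonlinear mixture, sample complexity, phase transition, random permutations.

## I. Introduction

Canonical correlation analysis (CCA) extracts what two sets of measurements have in common. If both views are noiseless linear mixtures of shared and private components, it recovers the shared subspace once the sample size reaches the total number of channels [2]. At that sample size it also stops finding perfect correlations between unrelated views.

Lyu and Fu [1] extended this picture to channels with unknown invertible distortions. Their method, nonlinear multiview component analysis (NMCA), learns one invertible function per channel and matches the transformed views. They proved identifiability when the match holds on a continuous domain. Later work obtained finite-sample guarantees by restricting the smoothness and capacity of the learned functions [3]–[5].

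The criterion itself asks only for invertibility. Without that constraint, a single channel could be mapped to any $N$ values. With it, a channel can still be mapped to an open subset of $\mathbb R^N$, so counting parameters shows no gain. How much does invertibility alone buy? In particular, how many shared components can NMCA find when there are none, and when does a good match imply that it has found the true ones?

**Contributions.** We answer both questions as the number of channels grows.

- **Spurious components.** An invertible channel map is worth $\ln N$ linear degrees of freedom. We derive an exact formula in terms of cycles of random permutations. We then determine the number of perfectly matched components in independent data.
- **Recovery threshold.** Under the mixture model, a statistic computed from the data decides whether small cost implies recovery. It has a Poisson limit, which gives the limiting success probability throughout the critical range $N\asymp M_1M_2$.
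- **A remedy.** After a vanishing fraction of each channel is clipped, $N\gg(M_1+M_2)\ln^5N$ samples suffice.

**Notation.** For $u\in\mathbb R^N$, let $\|u\|_N^2=N^{-1}\sum_\ell u_\ell^2$, with inner product $\langle\cdot,\cdot\rangle_N$. The indicator of a set $I$ is $\mathbf 1_I$, and $\circ$ is the entrywise product. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. All $o(\cdot)$ terms are uniform over the learned functions and matrices. We write $L=\ln N$.

## II. Background

### A. Post-Nonlinear Multiview Mixtures

The model of [1] is
$$
y^{(q)}_\ell=g^{(q)}(x^{(q)}_\ell),\qquad x^{(q)}_\ell=A^{(q)}\begin{bmatrix}s_\ell\\ c^{(q)}_\ell\end{bmatrix},\qquad q=1,2,\quad \ell=1,\dots,N. \tag{1}
$$
Here $s_\ell\in\mathbb R^K$ is shared and $c_\ell^{(q)}$ is private. The map $g^{(q)}$ applies a continuous invertible function to each of the $M_q$ channels. We number all channels by $m=1,\dots,M$, where $M=M_1+M_2$, and put $S=[s_1,\dots,s_N]$.

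### B. The Learning Criterion

Choose continuous invertible functions $f_m$ and set $F_{m\ell}=f_m(y_{m\ell})$. Let $F^{(q)}$ contain the rows of view $q$, and let $U^{(q)}=B^{(q)}F^{(q)}$ with $B^{(q)}\in\mathbb R^{K\times M_q}$. The NMCA criterion, including the centering recommended in [1], is
$$
\text{minimize}\quad \mathsf{cost}=\tfrac1N\|U^{(1)}-U^{(2)}\|_F^2\qquad\text{subject to}\quad U^{(q)}U^{(q)\top}=NI,\quad U^{(q)}\mathbf 1=0. \tag{2}
$$
Outputs satisfying the constraints form a *feasible pair of order $K$*. As in [1], their error is the subspace distance
$$
\mathsf{dist}(U,S)=\max_{\|w\|=1}\min_v\|w^\top U-v^\top S\|_N\in[0,1].
$$

A continuous invertible function is strictly monotone, and its direction can be absorbed into $B^{(q)}$. In the absence of ties, row $m$ of $F$ therefore ranges over the open cone $\mathcal C_m$ of vectors ranked like channel $m$. We call $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_M$ the *chamber* of the data. Centering the rows of $F$ preserves the chamber.

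The identifiability theorem of [1] also asks that $B^{(q)}$ have no zero entry. If no column vanishes, a generic common rotation of the outputs achieves this without changing the cost or the subspaces. The spurious solutions constructed below can all be given this property. Our bounds on what (2) can do hold for all $B^{(q)}$.

## III. Main Results

### A. An Exact Formula

Say that the data are *unstructured* if the $M$ channel rankings are independent and uniformly distributed. This holds for independent channels with i.i.d. continuous entries. It also holds for any data without ties after each channel is shuffled separately.

We begin with a simple question: can increasing functions of the channels add up to a given target? Take $M$ independent uniform permutations of $\{1,\dots,N\}$. Let $\mathcal L_m$ be the span of the indicators of the cycles of the $m$th permutation.

**Theorem 1 (Cycle Formula).** *For unstructured data, all $M,N$, and almost every $t\in\mathbb R^N$,*
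$$
\Pr(t\in\mathcal C_1+\dots+\mathcal C_M)=\Pr(\mathcal L_1+\dots+\mathcal L_M=\mathbb R^N).
$$

*Proof:* See Appendix A.

For example, take $N=3$ and $M=2$. Modulo constants, the cones are two random $60^\circ$ sectors, and their sum covers $17/36$ of all directions on average. The cycles span $\mathbb R^3$ when some permutation is the identity (11 of the 36 pairs) or when the two are distinct transpositions (6 pairs).

### B. Spurious Shared Components

A uniform permutation has about $\ln N$ cycles. Theorem 1 thus suggests that each channel supplies $\ln N$ degrees of freedom, while each matched component uses up $N$. This count turns out to be correct even though $B^{(q)}$ is also learned.

Let $K^*$ be the largest order at which (2) attains zero cost, with $K^*=0$ if there is none.

**Theorem 2 (Number of Spurious Components).** *Let the data be unstructured, let $M=o(N)$, and put $\alpha=M\ln N/N$. For every fixed $\varepsilon\in(0,1)$, w.h.p.*
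$$
\min\{\lfloor(1-\varepsilon)\alpha\rfloor,M_1,M_2\}\le K^*\le(1+\varepsilon)\alpha .
$$
*In particular, if $M_1,M_2\to\infty$ and $\alpha$ tends to a non-integer $\alpha_0$, then $K^*=\lfloor\alpha_0\rfloor$ w.h.p.*

*Proof:* See Appendix B.

For independent continuous entries, linear CCA finds no perfect match anywhere in this range. The same mechanism operates when shared components do exist.

**Corollary 1 (Complete Ambiguity).** *In (1), fix $K$, let all latent coordinates be independent standard Gaussians, and let $A^{(1)},A^{(2)}$ be orthogonal. If*
$$
\min(M_1,M_2)\ln N\ge(1+\varepsilon)KN,
$$
*then w.h.p. every $U$ with $UU^\top=NI$ and $U\mathbf 1=0$ is the output of a zero-cost solution of (2). If $\min(M_1,M_2)\ln N\le(1-\varepsilon)KN$, then w.h.p. some such $U$ is not.*

*Proof:* See Appendix B.

### C. Recovery of the Shared Subspace

Reliable recovery needs many more samples than these thresholds suggest. Fix $K$, $\kappa\ge1$ and $\gamma>0$, and consider the following conditions on (1).

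- **(G1)** All latent coordinates are independent standard Gaussians. Each $A^{(q)}$ is square, with unit-norm rows and squared singular values in $[1/\kappa,\kappa]$.
- **(G2)** The largest column norm of $B_\star^{(q)}=[I_K,0](A^{(q)})^{-1}$ tends to zero.
- **(G3)** The correlation between any two distinct channels of $x_\ell=(x_\ell^{(1)},x_\ell^{(2)})$ is at most $N^{-\gamma}$ in absolute value.

Row norms can be absorbed into $g^{(q)}$. Condition (G2) says that no single channel dominates the ideal unmixing. All three conditions hold w.h.p. for Haar orthogonal mixing if $N$ is at most polynomial in $\min(M_1,M_2)$.

**Definition 1 (Collision).** Each channel has two *ends*, its maximum and its minimum. A *collision* is a pair of ends, one from each view, attained at the same sample. Let $Z$ be the number of collisions.

The distortions do not affect $Z$, so it can be read from the observations.

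**Theorem 3 (Birthday Threshold).** *Assume (G1)–(G3), $M_1\asymp M_2$, $M\le N$, and $M_1M_2/N\to\lambda\in[0,\infty]$.*

*(a) If $\lambda<\infty$, then $Z$ converges in law to $\mathrm{Poisson}(4\lambda)$. In all cases, $\Pr(Z=0)\to e^{-4\lambda}$.*

*(b) W.h.p., if $Z=0$, then every feasible pair of order $K$ satisfies*
$$
\mathsf{dist}(U^{(q)},S)\le(2\kappa+3)\sqrt{\mathsf{cost}}+o(1),\qquad q=1,2. \tag{3}
$$

*(c) W.h.p., if $Z\ge1$, then some feasible pair of order $K$ has $\mathsf{cost}=o(1)$ and $\mathsf{dist}(U^{(q)},S)=1-o(1)$.*

*(d) Let $K=1$, and suppose that $B_\star^{(1)},B_\star^{(2)}$ have no zero entry. With probability at least $1-e^{-2\lambda}-o(1)$, some feasible pair has cost exactly zero and distance $1-o(1)$.*

*Proof:* See Appendices C and D.

Thus small cost guarantees recovery with limiting probability $e^{-4\lambda}$. It does so w.h.p. **if and only if $N/(M_1M_2)\to\infty$**. In the setting of (d), the same equivalence holds for exact minimizers.

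The failure in (c) is easy to describe. An extreme value can be pushed outward arbitrarily far without losing invertibility. At a collision, both views can therefore output the same spike. The main work is (b), which shows that nothing else goes wrong, however irregular the learned functions are.

**Remark 1.** The threshold is relevant at ordinary problem sizes. The EEG/MEG data in [1] have $M_1=130$, $M_2=151$ and $N=27{,}692$, for which $e^{-4M_1M_2/N}\approx0.06$. This illustrates the scale only: those data need not satisfy our assumptions, and that experiment used a different network architecture.

### D. Related Works

The closest work is the finite-sample analysis of NMCA in [3], with counterparts for other models in [4], [5]. These analyses combine generalization bounds with numerical differentiation. For instance, [4] bounds the mean squared second derivative of the learned compositions by an approximation error plus a term of order $N^{-1/4}$ that grows with network width. The recent finite-sample theory in [6] treats the encoders as fixed. To our knowledge, no earlier result gives a necessary sample size for (2) as the channel counts grow, or a threshold over all invertible maps.

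Criteria of the form (2) also appear in psychometrics as ordinal optimal scaling [7]. Degenerate solutions dominated by unusual observations are familiar there [8]. Theorem 3 determines when they occur and proves recovery in their absence.

The link between one isotonic regression and permutation cycles is classical [9], [10], and is used for a correlation coefficient in [11]. Our proof of Theorem 1 adapts the projection count of Kabluchko and of Lofano and Paolini [12], which refines Zaslavsky's formula [13]. The value $\ln N$ also agrees with the statistical dimension of the monotone cone [14]. The phase transitions of [14] concern randomly rotated convex cones. Here the cones are only permuted, and learning $B^{(q)}$ makes the problem nonconvex.

We also borrow Odlyzko's subspace argument [15], the Hermite and Schur product method for additive Gaussian models [16], and the near independence of weakly correlated Gaussian extremes [17].

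## IV. Practical Implementation

Theorem 3 suggests a change to the preprocessing. Put $r=\lceil N/\ln N\rceil$, and clip every observed channel at its $r$th smallest and $r$th largest values. Then apply (2) to the clipped data. This is ordinary Winsorization, which is also used in Gaussian copula estimation [18]. It requires no knowledge of the distortions.

**Theorem 4 (Recovery After Clipping).** *Assume (G1), (G2) and $M\ln^5N=o(N)$. For the clipped data, w.h.p. some feasible pair of order $K$ has cost $o(1)$, and every feasible pair of order $K$ satisfies (3).*

*Proof:* See Appendix E.

Consequently, every solution whose cost is within $o(1)$ of the infimum has error $o(1)$.

## V. Conclusion

Invertibility alone controls the NMCA criterion, at two different sample sizes. Perfect spurious matches disappear at $N\sim M\ln M$. Small cost guarantees recovery only for $N\gg M_1M_2$, and clipping reduces this requirement to a nearly linear one.

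These results concern the criterion, and do not predict which solution a particular optimizer returns. We have not extended Theorem 2 to correlated channels. For $K\ge2$, we have also not determined whether exact minimizers become reliable earlier than approximate ones.

## Appendix A: Proof of Theorem 1

Choose a partition of $\{1,\dots,N\}$ for each row. The associated *flat* $\mathcal X\subseteq\mathbb R^{M\times N}$ consists of the matrices whose rows are constant on the blocks. Put
$$
\mu(\mathcal X)=\prod_{\text{blocks }b}(|b|-1)!.
$$
The random flat $\mathcal L_1\times\dots\times\mathcal L_M$ equals $\mathcal X$ with probability $\mu(\mathcal X)/(N!)^M$.

A matrix has *type* $\mathcal X$ if the level sets of its rows are exactly these blocks. Call $W\in\mathcal X^\perp$ *regular* if its sum over every nonempty proper subset of a block is nonzero. Almost every $W\in\mathcal X^\perp$ is regular. Call $W$ an *inward normal* at $F\in\overline{\mathcal C}$ if $\langle W,F'-F\rangle\ge0$ for all $F'\in\overline{\mathcal C}$.

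**Lemma 1.** *Let $F$ have type $\mathcal X$. Every inward normal at $F$ lies in $\mathcal X^\perp$. If $W\in\mathcal X^\perp$ is regular, exactly $\mu(\mathcal X)$ closed chambers contain $F$ and have $W$ as an inward normal there.*

*Proof:* A closed chamber containing $F$ is specified by a ranking within each block. Each $\overline{\mathcal C}_m$ is generated by $\pm\mathbf 1$ and the indicators of the top segments of its ranking. Hence $W$ is an inward normal exactly when each block has sum zero and nonnegative partial sums, read from the top.

For regular $W$, exactly one cyclic rotation of any listing of a block has this property. It is the rotation starting just after the unique minimum partial sum. Each block $b$ therefore has $(|b|-1)!$ valid rankings. ∎

Call $\mathcal X$ *spanning* if $F\mapsto F^\top\mathbf 1$ maps it onto $\mathbb R^N$. For a spanning flat, consider the linear map
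$$
(F,\eta,W)\in\mathcal X\times\mathbb R^N\times\mathcal X^\perp\ \longmapsto\ (F-\mathbf 1\eta^\top-W,\ F^\top\mathbf 1). \tag{4}
$$
If the image is zero, taking the inner product of the first component with $F$ gives $F=0$. Then $\mathbf 1\eta^\top\perp\mathcal X$, so $\eta=0$ and $W=0$. The dimensions agree, so (4) is bijective.

Almost every $(F_0,t)$ therefore has two properties. First, no non-spanning flat contains an $F$ with $F^\top\mathbf 1=t$. Second, for every spanning $\mathcal X$, the preimage of $(F_0,t)$ under (4) has $F$ of type $\mathcal X$ and $W$ regular.

For each chamber such that $\{F\in\overline{\mathcal C}:F^\top\mathbf 1=t\}$ is nonempty, project $F_0$ onto this polyhedron. The projection is the unique feasible $F$ for which some $F-F_0-\mathbf 1\eta^\top$ is an inward normal. Its type is spanning. By Lemma 1, each spanning $\mathcal X$ arises from exactly $\mu(\mathcal X)$ chambers.

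Summing and dividing by $(N!)^M$ proves the formula for closed cones. The sum of the open cones is the interior of the sum of their closures, and the boundary is a null set. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

The two lemmas below concern unstructured data and large $N$. The constant $c>0$ depends on $\varepsilon$.

**Lemma 2.** *If $ML\ge(1+\varepsilon)N$, then $\Pr(\sum_m\mathcal C_m\ne\mathbb R^N)\le e^{-cN/L^2}$.*

*Proof:* A convex cone other than $\mathbb R^N$ lies in a half-space, so it misses a standard Gaussian $t$ with probability at least $1/2$. By Theorem 1, it suffices to bound $\Pr(\sum_m\mathcal L_m\neq\mathbb R^N)$.

We use the stick-breaking description of cycles [19, Ch. 3]. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$, and let $I_0=\{1,\dots,N\}$. Form $I_k$ by keeping each element of $I_{k-1}$ independently with probability $\xi_k$. The nonempty sets $I_{k-1}\setminus I_k$ have the law of the cycle partition. The corresponding cycle space contains every $\mathbf 1_{I_k}$.

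Suppose that the earlier channels span a space $\mathcal W$ of codimension $r\ge1$. Choose a set $P$ of $r$ coordinates such that no nonzero vector of $\mathcal W$ is supported on $P$. When one vector is added to $\mathcal W$, this property is restored by deleting at most one element of $P$.

Put $\mathcal W_{k-1}=\mathcal W+\operatorname{span}(\mathbf 1_{I_1},\dots,\mathbf 1_{I_{k-1}})$. Given $I_1,\dots,I_{k-1}$, there is thus a set $J\subseteq P\cap I_{k-1}$, with $|J|\ge|P\cap I_{k-1}|-k+1$, that supports no nonzero vector of $\mathcal W_{k-1}$. Given also $\xi_k$ and $I_k\setminus J$, at most one value of $I_k\cap J$ puts $\mathbf 1_{I_k}$ in $\mathcal W_{k-1}$. Hence
$$
\Pr(\mathbf 1_{I_k}\in\mathcal W_{k-1}\mid I_1,\dots,I_{k-1})\le\mathbb E\max(\xi_k,1-\xi_k)^{|J|}\le\frac2{|J|+1}. \tag{5}
$$

Choose $\delta>0$ with $(1-\delta)(1+\varepsilon/2)>1$, and put $k_0=\lfloor(1-\delta)L\rfloor$. By the law of large numbers, $\xi_1\cdots\xi_{k_0}=N^{-1+\delta+o(1)}$ w.h.p. If $r\ge N/L^2$, it follows that $|P\cap I_{k_0}|\ge N^{\delta/2}$ w.h.p. By (5), the new channel then adds at least $k_0$ dimensions with conditional probability $1-o(1)$, uniformly in $\mathcal W$.

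A binomial Chernoff bound now shows that $\lceil(1+\varepsilon/2)N/L\rceil$ channels reduce the codimension below $N/L^2$, except with probability $e^{-cN/L}$.

For any $r\ge1$, the first inequality in (5) with $k=1$ shows that a channel adds a dimension with probability at least $1/4$. A further $\lceil8N/L^2\rceil$ channels therefore complete the span, except with probability $e^{-cN/L^2}$. ∎

**Lemma 3.** *Let $M=o(N)$ and $KN\ge(1+\varepsilon)ML$. For almost every $T\in\mathbb R^{K\times N}$,*
$$
\Pr\big(T=BF\text{ for some }B\in\mathbb R^{K\times M},\ F\in\overline{\mathcal C}\big)\le e^{-cKN}.
$$

*Proof:* Put $d=KM$. For each flat, define
$$
\Xi_{\mathcal X}(B,F,\Lambda,W)=(B-\Lambda F^\top,\ F-B^\top\Lambda-W,\ BF)
$$
on $\mathbb R^{K\times M}\times\mathcal X\times\mathbb R^{K\times N}\times\mathcal X^\perp$. The domain and target have equal dimension, so $\Xi_{\mathcal X}$ maps null sets to null sets. Together with Sard's theorem, this shows that almost every $(B_0,F_0,T)$ has the following properties for all flats:

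1. $T$ is a regular value of $(B,F)\mapsto BF$ on $\mathbb R^{K\times M}\times\mathcal X$.
2. $(B_0,F_0,T)$ is a regular value of $\Xi_{\mathcal X}$.
3. Each of its preimages has $W$ regular.

Suppose that $\{(B,F):F\in\overline{\mathcal C},\,BF=T\}$ is nonempty. Take a point of this closed set nearest to $(B_0,F_0)$, and let $\mathcal X$ be the type of $F$. Property 1 gives $\dim\mathcal X\ge KN-d$.

The active inequalities of the chamber are linearly independent and cut out $\mathcal X$. By Property 1, their gradients remain independent together with those of the equations $BF=T$. The Karush–Kuhn–Tucker conditions therefore hold. They provide $\Lambda$ and an inward normal $W$ such that $\Xi_{\mathcal X}(B,F,\Lambda,W)=(B_0,F_0,T)$.

We count these preimages. Eliminate $W$ by projecting the second equation onto $\mathcal X$. Group the remaining unknowns as $B$, of dimension $d$, and $(F,\Lambda)$, of dimension $n=\dim\mathcal X+KN$. There are $n$ equations of bidegree at most $(1,1)$ and $d$ of bidegree at most $(1,2)$. By Property 2, the real solutions are nonsingular, hence isolated over $\mathbb C$.

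The multihomogeneous Bézout theorem [20] bounds the number of isolated solutions by the coefficient of $a^db^n$ in $(a+b)^n(a+2b)^d$. This is at most $2^d\binom{n+d}{d}$. By Lemma 1, each solution accounts for at most $\mu(\mathcal X)$ chambers. The probability in the lemma is thus at most
$$
\mathbb E\left[2^d\binom{D+KN+d}{d}\mathbf 1\{D\ge KN-d\}\right], \tag{6}
$$
where $D$ is the total number of cycles in $M$ independent uniform permutations.

Put $\theta=\ln(1+\varepsilon)$ and fix $0<\delta<\theta$. We have
$$
\binom{n+d}{d}\le(1-e^{-\delta})^{-d}e^{\delta n},\qquad \mathbf 1\{D\ge KN-d\}\le e^{(\theta-\delta)(D+d-KN)}.
$$
The generating function for cycles gives $\mathbb Ee^{\theta D}=\prod_{i=1}^N(1+\varepsilon/i)^M\le e^{\varepsilon M(1+L)}$. Since $d=o(KN)$, the logarithm of (6) is at most
$$
KN\Big(2\delta-\ln(1+\varepsilon)+\frac{\varepsilon}{1+\varepsilon}+o(1)\Big).
$$
The bracket is negative and bounded away from zero for small $\delta$ and large $N$. ∎

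**Upper bound in Theorem 2.** Let $K=\lfloor(1+\varepsilon)\alpha\rfloor+1$. If $K^*\ge K$, deleting output rows gives a zero-cost pair of order $K$. Then $B=[B^{(1)},-B^{(2)}]$ has rank $K$, and $BF=0$ for some $F\in\mathcal C$.

Since $\mathcal C$ is an open cone, for any $T$ we have $aF+B^\dagger T\in\mathcal C$ for large $a$. Multiplying this matrix by $B$ gives $T$. By Lemma 3, this event has probability $o(1)$.

**Lower bound in Theorem 2.** Let $K$ be the stated lower bound, and assume $K\ge1$. Note that $K\le L$. Split the channels into $K$ groups, each meeting both views and containing at least $(1+\varepsilon/2)N/L$ channels. By Lemma 2, w.h.p. every group has rows $F_m\in\mathcal C_m$ that sum to zero.

For group $k$, these choices form a nonempty relatively open subset of the space $\{\sum F_m=0\}$. Let $u_k$ be the sum of the group's rows in view 1. Because the group meets both views, this sum maps that space onto $\mathbb R^N$. So $u_k$ ranges over an open set.

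Choose $u_1,\dots,u_K,\mathbf 1$ linearly independent. Both views produce each $u_k$, using coefficients $+1$ in view 1 and $-1$ in view 2. Centering and common whitening give a zero-cost feasible pair. ∎

**Proof of Corollary 1.** Each view, taken alone, is unstructured. In the first case, split each view into $K$ nearly equal groups. By Lemma 2, w.h.p. every group can sum to every vector. For an orthogonal matrix $O$ without zero entries, let the groups produce the rows of $O^\top U$, and multiply by $O$.

For the second case, almost every $T$ equals $\Theta U+a\mathbf 1^\top$ with $U$ centered and white and $\Theta$ nonsingular. If every $U$ were attainable, the smaller view would represent every such $T$. Lemma 3 excludes this w.h.p. ∎

## Appendix C: Three Lemmas on Gaussian Mixtures

Let $x\sim\mathcal N(0,\Sigma)$ be one sample of all $M$ undistorted channels. Let $\Phi$ be the standard normal distribution function, and put $\tau(t)=\min\{\Phi(t),1-\Phi(t)\}$ and $\rho=N^{-\gamma}$. We may assume $\gamma\le1/5$. A subscript $0$ denotes the law under which the channels are independent.

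**Lemma 4.** *Assume (G3), and fix $k$ and $a\ge2$. Every bounded function $\chi$ of $k$ coordinates of $x$ satisfies*
$$
|\mathbb E\chi-\mathbb E_0\chi|=O\big(\rho L\,\mathbb E_0|\chi|+N^{-a}\|\chi\|_\infty\big). \tag{7}
$$
*Every event determined by which samples attain the ends of $k$ given channels has probability $(1+o(1))\Pr_0+O(N^{1-a})$, uniformly.*

*Proof:* The covariance of the $k$ coordinates is $I+O(\rho)$. On the box $|x_m|^2\le2aL$, the ratio of the two densities is therefore $1+O(\rho L)$. The complement has probability $O(N^{-a})$ under both laws. This proves (7).

Next censor each entry with $\tau(x_{m\ell})>aL/N$, replacing it by a blank. Except with probability $O(N^{1-a})$ under either law, each side of each channel keeps between $1$ and $3aL$ entries, all within the box. The censored data then determine the ends.

A sample with an uncensored entry has likelihood ratio $1+O(\rho L)$. A fully censored sample has ratio $1+O(\rho L^2/N)$, by (7) applied to the complementary event. The product over all samples is $1+O(\rho L^2)=1+o(1)$. ∎

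For square-integrable functions with $\mathbb E\phi_m(x_m)=0$, write
$$
H_q=\sum_{m\text{ in view }q}\phi_m(x_m),\qquad H=H_1+H_2,\qquad\nu^2=\sum_m\mathbb E\phi_m^2 .
$$
When the functions depend on the data, these expectations refer to a fresh sample.

**Lemma 5.** *Assume (G1) and (G2). For large $N$,*
$$
\mathbb EH^2\le2\kappa\nu^2,\qquad\mathbb EH_1^2+\mathbb EH_2^2\ge\nu^2/\kappa .
$$
*Moreover, some $v$ with $\|v\|^2\le\kappa\nu^2$ satisfies $\mathbb E(H_1-v^\top s)^2\le4\kappa^2\,\mathbb EH^2$.*

*Proof:* Let $a_k\in\mathbb R^M$ collect the coefficients of the $k$th orthonormal Hermite polynomial in the $\phi_m$. Then
$$
\mathbb EH^2=\sum_{k\ge1}a_k^\top\Sigma^{\circ k}a_k.
$$
By Schur's product theorem, entrywise multiplication by a correlation matrix preserves upper and lower eigenvalue bounds. We have $\Sigma\preceq2\kappa I$, and each view's diagonal block is at least $I/\kappa$. This proves the first two claims.

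Let $B_\star=[B_\star^{(1)},-B_\star^{(2)}]$. For $a=(a^{(1)},a^{(2)})$, split $A^{(q)\top}a^{(q)}=(\sigma_q,\pi_q)$ into shared and private parts. Then
$$
a^\top\Sigma a=\|\sigma_1+\sigma_2\|^2+\|\pi_1\|^2+\|\pi_2\|^2\ge\kappa^{-1}\|a-B_\star^\top\sigma_1\|^2. \tag{8}
$$
Hence $\Sigma\succeq(I-P)/\kappa$, where $P$ projects onto the row space of $B_\star$. Since $B_\star B_\star^\top\succeq I/\kappa$, (G2) gives $\max_mP_{mm}=o(1)$. For $k\ge2$, it follows that
$$
\kappa\Sigma^{\circ k}\succeq I-P\circ\Sigma^{\circ(k-1)}\succeq\big(1-2\kappa\max_mP_{mm}\big)I\succeq I/2 .
$$

Apply (8) to $a_1$ and take $v=\sigma_1$. Summing over Hermite degrees gives
$$
\sum_m\mathbb E\big(\phi_m(x_m)-(B_\star^\top v)_mx_m\big)^2\le2\kappa\,\mathbb EH^2.
$$
The residuals in view 1 sum to $H_1-v^\top s$. Applying the first claim to them finishes the proof. ∎

Let $p\in[1/N,1/4]$ be a power of $1/2$. The two half-lines on which $\tau\le p$ are the *tails*. Call a function *$p$-clipped* if it is monotone, has Gaussian mean zero, and is constant on each tail. Such a function satisfies $\|\phi\|_\infty^2\le\mathbb E\phi^2/p$. Define
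$$
\Gamma=\mathbb E\max_{\ell\le N}\sum_m\frac1{\max\{\tau(x_{m\ell}),p\}} .
$$

We use Rudelson's inequality in the form of [21, Theorem 5.48]. For i.i.d. vectors $\Psi_\ell$ with second moment matrix $Q$,
$$
\mathbb E\Big\|\frac1N\sum_\ell\Psi_\ell\Psi_\ell^\top-Q\Big\|\le C\big(\sqrt{\|Q\|\Delta}+\Delta\big),\qquad\Delta=\frac LN\,\mathbb E\max_\ell\|\Psi_\ell\|^2, \tag{9}
$$
where $C$ is an absolute constant.

**Lemma 6.** *Assume (G1), (G2) and $L^4\Gamma=o(N)$. W.h.p., simultaneously for all $p$-clipped $\phi_m$, all $v\in\mathbb R^K$ and all $b\in\mathbb R$,*
$$
\|H+v^\top s+b\|_N^2=\mathbb E(H+v^\top s+b)^2+o(\nu^2+\|v\|^2+b^2).
$$

*Proof:* Work in the coordinate $\Phi(t)\in(0,1)$. Divide this interval into *shells* $(0,p],(p,2p],\dots,(1/4,1/2]$ and their mirror images. Let $h\asymp N^{-4}$ be a power of $1/2$.

Define a feature vector $\psi$ with one coordinate $|\Omega|^{-1/2}\mathbf 1_J$ for every shell $\Omega$ and every dyadic interval $J\subseteq\Omega$ of length at least $h$. Then
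$$
\|\psi(t)\|^2=O\big(L/\max\{\tau(t),p\}\big),\qquad\|\mathbb E\psi\psi^\top\|\le2 .
$$
For the second bound, the features at depth $j$ in a shell are orthogonal with squared norm $2^{-j}$. Sum over depths by Cauchy–Schwarz, and use that the shells are disjoint.

Since $M\le\Gamma\le N$, w.h.p. no channel has two samples in one grid cell of length $h$. On each cell, replace $\phi_m$ by one of its values there, choosing the value at the sample if there is one. The resulting monotone step function $\phi_m'$ agrees with $\phi_m$ on the data. Moreover, $\mathbb E(\phi_m-\phi_m')^2\le4h\|\phi_m\|_\infty^2$, so
$$
\sum_m\big(\mathbb E(\phi_m-\phi'_m)^2\big)^{1/2}=O(\nu/N). \tag{10}
$$

On a shell $\Omega$, the function $\phi_m'$ is a combination of indicators of initial segments, with total absolute weight at most $3\sup_\Omega|\phi_m|$. Each segment is a disjoint union of $O(L)$ dyadic intervals. Thus $\phi_m'=\theta_m^\top\psi$ with
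$$
\|\theta_m\|^2=O(L)\sum_\Omega|\Omega|\sup_\Omega\phi_m^2=O(L)\,\mathbb E\phi_m^2. \tag{11}
$$
The last step uses monotonicity. On a tail shell, $\phi_m$ is constant. Any other shell $\Omega$ has a neighbor, at least half as long, on which $|\phi_m|\ge\sup_\Omega|\phi_m|$.

Let $\Psi$ stack $1$, $s$, and the blocks $\psi(x_m)-\mathbb E\psi$. Its second moment matrix has norm $O(1)$ by Lemma 5, and $\mathbb E\max_\ell\|\Psi_\ell\|^2=O(L\Gamma)$. By (9) and Markov's inequality, the empirical matrix differs from it by $o(1/L)$ w.h.p. Combining this with (10) and (11) proves the lemma. ∎

## Appendix D: Proof of Theorem 3

### Part (a)

Suppose $\lambda<\infty$, so that $M=O(\sqrt N)$. The $k$th factorial moment of $Z$ is a sum over ordered lists of $k$ distinct cross-view pairs of ends. Apply Lemma 4 with $a$ large in terms of $k$. Lists involving $2k$ distinct channels contribute $(4\lambda)^k+o(1)$.

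View any other list as a graph on its ends, with $n$ vertices, $c$ components, and $n'\le n$ channels involved. All its edges are collisions with probability $O(N^{c-n})$. Lists of this shape therefore contribute $O(N^{n'/2+c-n})$.

We have $c\le n/2$, with equality only for a matching. Since the list is not a matching on distinct channels, the exponent is negative. Hence the factorial moments converge to those of $\mathrm{Poisson}(4\lambda)$.

If $\lambda=\infty$, restrict to $\lfloor\sqrt{\lambda'N}\rfloor$ channels in each view and then let $\lambda'\to\infty$.

### Part (b)

By (a), we may assume $\lambda<\infty$. Take $p\asymp N^{-1+\gamma/2}$, so that $p=O(N^{-0.9})$.

*Step 1: Lemma 6 applies.* The variables $\zeta_m=p/\max\{\tau(x_m),p\}$ lie in $[0,1]$, and $\sum_m\mathbb E\zeta_m=O(MpL)=o(1)$. Expand $(\sum_m\zeta_m)^k$, bound each power of $\zeta_m$ by $\zeta_m$, and use (7). This gives $\mathbb E(\sum_m\zeta_m)^k=O(1)$ for every fixed $k$. Taking $k\ge4/\gamma$ yields
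$$
\Gamma=O(N^{1/k}/p)=O(N^{1-\gamma/4}).
$$

*Step 2: The tails rarely overlap.* A *tail sample* lies in a tail of at least one channel. A *double sample* does so in exactly two. W.h.p. the following hold:

1. There are $o(N)$ tail samples.
2. No sample lies in tails of three channels.
3. No channel has two double samples in its tails.

Indeed, the expected fraction of tail samples is $O(Mp)=o(1)$. By (7), the expected numbers of violations of Properties 2 and 3 are $O(NM^3p^3)=O(N^{-0.2})$ and $O(N^2M^3p^4)=O(N^{-0.1})$.

*Step 3: The other channels contribute little on tail samples.* For a tail sample $\ell$, let $m(\ell)$ be the first channel in whose tails it lies. Put
$$
R_\ell=\sum_{j\ne m(\ell)}\phi_j(x_{j\ell}),
$$
and put $R_\ell=0$ for the remaining samples. We claim that w.h.p.
$$
\|R\|_N=o(\nu)\quad\text{for all $p$-clipped }\phi_1,\dots,\phi_M. \tag{12}
$$

Let $\Psi'_\ell$ consist of the channel blocks of $\Psi_\ell$, with block $m(\ell)$ set to zero. Let $\Psi'_\ell=0$ if $\ell$ is not a tail sample. For fixed $\theta$, put $\chi_j=\theta_j^\top(\psi(x_j)-\mathbb E\psi)$. Then
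$$
\mathbb E(\theta^\top\Psi')^2\le\sum_m\mathbb E\Big[\mathbf 1\{\tau(x_m)\le p\}\Big(\sum_{j\ne m}\chi_j\Big)^2\Big].
$$
Expand the square and apply (7) with large $a$. A diagonal term is $O(p\|\theta_j\|^2)$. An off-diagonal term vanishes under independence, so it is $O(\rho Lp\|\theta_j\|\|\theta_k\|)$.

The second moment matrix of $\Psi'$ therefore has norm $O(Mp(1+M\rho L))=O(LN^{-\gamma/2})$. By (9), its empirical counterpart has norm $o(1/L)$ w.h.p. Equations (10) and (11) now give (12).

*Step 4: A deterministic inequality.* Assume the events above and $Z=0$. Fix a feasible pair and a unit vector $w$. Put $u_1=w^\top U^{(1)}$ and $u_2=-w^\top U^{(2)}$. Each $u_q$ is a sum of monotone functions of the undistorted channels in view $q$.

Clip the argument of each function at the tail boundaries. This writes the function as $\phi_m+e_m+\text{constant}$, where $\phi_m$ is $p$-clipped and $e_m$ vanishes outside the tails. Moreover, $\phi_me_m\ge0$ pointwise, and $|e_m|$ is nondecreasing outward in each tail.

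From now on, regard $e_m$ as a vector indexed by the samples. Suppose that a double sample $\ell$ involves channels $m,j$ of the same view and $e_{m\ell}e_{j\ell}<0$. Move both entries toward zero by equal amounts until one vanishes. This preserves $u_1$, $u_2$ and the inequalities $\phi_me_m\ge0$. By Property 3, it affects no other double sample.

After these changes, let $G_q$ be the sum of the $e_m$ in view $q$. Write
$$
u_q=H_q+G_q+b_q,\qquad G=G_1+G_2,\qquad\eta^2=\sum_m\|e_m\|_N^2,\qquad\omega^2=\nu^2+\eta^2,
$$
where the $b_q$ are constants.

Now consider a double sample $\ell$ with channels $m,j$ in different views. Since $Z=0$, one of these channels, say $m$, has a more extreme sample in the same tail. Hence $e_{m\ell}^2\le N\|e_m\|_N^2/2$, and
$$
\frac2N|e_{m\ell}e_{j\ell}|\le\frac{\|e_m\|_N^2+\|e_j\|_N^2}{\sqrt2}.
$$
The cross terms within a view are nonnegative. Since each channel takes part in at most one double sample, and $1-1/\sqrt2>1/4$, we obtain
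$$
\eta^2/4\le\|G\|_N^2\le2\eta^2. \tag{13}
$$

On a tail sample, $H_\ell=R_\ell+\phi_{m(\ell)}(x_{m(\ell)\ell})$. In the product $H_\ell G_\ell$, the term $\phi_{m(\ell)}e_{m(\ell)}$ is nonnegative. The terms $\phi_{m(\ell)}e_j$ with $j\ne m(\ell)$ occur only at double samples. Property 3, Cauchy–Schwarz and $\|\phi_m\|_\infty^2\le\mathbb E\phi_m^2/p$ therefore give
$$
\langle H,G\rangle_N\ge-\|R\|_N\|G\|_N-\frac{\nu\eta}{\sqrt{Np}}=-o(\omega^2).
$$
Together with Lemma 6 and (13), this proves
$$
\|H+G\|_N^2\ge\mathbb EH^2+\eta^2/4-o(\omega^2). \tag{14}
$$
Both (13) and (14) also hold for one view alone, by setting the other view's functions to zero.

*Step 5: Conclusion.* Lemma 6 with $b=\pm\nu$ shows that $H_q$ has sample mean $o(\nu)$. By Property 1 and (13), $G_q$ has sample mean $o(\eta)$. Since $u_q$ is centered, $b_q=o(\omega)$.

We have $\|H_q+G_q\|_N^2=1+b_q^2$. Apply (14) to each view, add, and use Lemma 5. This gives
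$$
2\ge\nu^2/\kappa+\eta^2/4-o(\omega^2),
$$
so $\omega=O(1)$. Next apply (14) to both views together. Since $\|u_1+u_2\|_N^2\le\mathsf{cost}$,
$$
\mathbb EH^2+\eta^2/4\le\mathsf{cost}+o(1).
$$
With $v$ from Lemma 5, Lemma 6 yields
$$
\|u_1-v^\top S\|_N\le2\kappa\sqrt{\mathbb EH^2}+\sqrt2\,\eta+o(1)\le(2\kappa+3)\sqrt{\mathsf{cost}}+o(1).
$$
Maximizing over $w$ proves (3) for view 1. View 2 follows by symmetry.

### Parts (c) and (d)

Let $X=[x_1,\dots,x_N]$. W.h.p. every row of $X$ has $\|\cdot\|_N\le2$, and
$$
SS^\top/N=I+o(1),\qquad S\mathbf 1/N=o(1),\qquad\max_\ell\|s_\ell\|=o(\sqrt N). \tag{15}
$$
Suppose that channels $m_1$ and $m_2$, from views 1 and 2, collide at sample $\ell$. Let $\epsilon_q=1$ if $x_{m_q\ell}$ is a maximum, and $\epsilon_q=-1$ otherwise.

For (c), form $F$ from $X$ by adding $\epsilon_qN$ to entry $(m_q,\ell)$ for $q=1,2$. All rankings are preserved, so invertible maps produce $F$ from the data.

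For the first $K-1$ rows of $B^{(q)}$, use those of $B_\star^{(q)}$ with column $m_q$ set to zero. Let the last row have the single nonzero entry $\epsilon_q/\sqrt N$, in column $m_q$. By (G2), both outputs are within $o(1)$, row by row in $\|\cdot\|_N$, of the matrix consisting of the first $K-1$ rows of $S$ and the row $\sqrt N\,\mathbf 1_{\{\ell\}}^\top$.

By (15), this matrix is centered and white up to $o(1)$. Its last row is at distance $1-o(1)$ from the row space of $S$. Perturb $B^{(q)}$ slightly so that no column vanishes, then center and symmetrically whiten each output. These changes are $o(1)$, which proves (c).

For (d), let $\beta_q$ be the entry of $B_\star^{(q)}$ for channel $m_q$. For each pair of channels, two of the four pairs of ends satisfy $\epsilon_1\beta_1\epsilon_2\beta_2>0$. The proof of (a), restricted to these pairs, shows that one of them collides with probability tending to $1-e^{-2\lambda}$.

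At such a collision, add $\epsilon_qN/|\beta_q|$ to entry $(m_q,\ell)$ of $X$ and use $B^{(q)}=B_\star^{(q)}$. Both outputs equal $S\pm N\mathbf 1_{\{\ell\}}^\top$, with the same sign. After centering and normalization, the cost is zero, and the distance is $1-o(1)$ by (15). ∎

## Appendix E: Proof of Theorem 4

Choose $p\in(1/(4L),1/(2L)]$ to be a power of $1/2$. By Chernoff's bound and a union bound, w.h.p. all $2M$ clipping points satisfy $p\le\tau\le2/L$ on the undistorted scale. Every monotone function of a clipped channel is then $p$-clipped up to a constant.

Since $\Gamma\le M/p\le4ML$, Lemma 6 applies. It gives (14) directly with $G=0$ and $\eta=0$. Step 5 of Appendix D then proves (3).

It remains to exhibit a pair of small cost. Let $t_m$ be the identity function, clipped at the points of channel $m$ and centered under the Gaussian law. Its sample values can be produced from the clipped observations by an invertible map. The clipping points tend to $\pm\infty$ uniformly, so $\max_m\mathbb E(t_m(x_m)-x_m)^2=o(1)$.

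Each row of $B_\star^{(q)}$ has squared norm at most $\kappa$. Lemma 5 therefore gives
$$
\mathbb E\Big(\sum_{m\text{ in view }q}(B_\star^{(q)})_{km}\,t_m(x_m)-s_k\Big)^2=o(1)
$$
for each shared coordinate $s_k$. Lemma 6 transfers this bound to the sample, so both outputs are within $o(1)$ of $S$. Centering and symmetric whitening change them by $o(1)$, and give a feasible pair of cost $o(1)$. ∎
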